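\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\date{}

\newcommand{\bC}{\beta_{\rm C}}
\newcommand{\bD}{\beta_{\rm D}}
\newcommand{\rC}{\rho_{\rm C}}
\newcommand{\rD}{\rho_{\rm D}}
\newcommand{\AG}{A_{\rm G}}
\newcommand{\AB}{A_{\rm B}}
\newcommand{\Ec}{E_{\rm c}}
\newcommand{\Es}{E_{\rm s}}
\newcommand{\rH}{r_{\rm H}}
\newcommand{\aH}{a_{\rm H}}

\begin{document}

\begin{flushleft}
{\Large \textbf{Cycles of trust and fraud in the trust game with correlated buying and scoring behavior}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Online marketplaces depend on ratings that buyers are free to give carelessly. Masuda and Nakamura showed that binary seller reputations can support a stable cooperative equilibrium in the trust game even if only some buyers score honestly. They assumed that how a buyer scores is independent of whether the buyer uses the scores. We ask whether it matters who does the scoring. We analyze the replicator dynamics of their model when buying and scoring behavior are imitated together and discriminating buyers are at least as likely as any others to score honestly. For payoffs at which the cooperative equilibrium exists, we find two explicit thresholds on the probability that an unconditional buyer reports a fraud. Above the upper threshold, every interior trajectory converges. Between the thresholds, the cooperative equilibrium is unstable and an attracting periodic orbit exists if honest trade is sufficiently profitable. Below the lower threshold, an open set of initial conditions leads to ever longer waves of almost universal fraud. Except at the lower threshold itself, we classify the limit sets of all interior trajectories. We also examine a proposed remedy for the cost of scoring, which is to show reputations only to honest scorers. If the cost is small and scoring errors are sufficiently rare relative to it, trust collapses under this rule from almost every initial condition.

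\section*{Introduction}

A buyer in an online marketplace pays a stranger and hopes that the goods will arrive. The seller has a reason to deliver because a complaint would drive away later customers \cite{Klein,Resnick}. This mechanism asks two things of buyers. Some must read reputations and act on them, and some must report what happened to them. There is little reason to expect the two habits to be independent. A buyer who consults ratings may well take more care in writing them than a buyer who ignores them.

Masuda and Nakamura \cite{MN} modeled such a market as a trust game between two evolving populations. Sellers carry a good or bad reputation. Buyers differ in their buying strategy and in their scoring type, which is either honest or indifferent. They found a cooperative equilibrium in which unconditional buyers coexist with discriminators, and proved that it is asymptotically stable whenever it exists. In their simulations, every trajectory approached either this equilibrium or an uncooperative one. Their equations for reputations allow any association between strategy and scoring type, but their analysis assumes that the two are initially independent. They also pointed out that honest scoring may be costly. Following Malaga \cite{Malaga}, they mentioned denying indifferent scorers access to reputations as one remedy. Such a rule makes the two traits strongly dependent.

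Other studies of the asymmetric trust game have considered costly sampling of a partner's past behavior \cite{McNamara}, institutional incentives \cite{Lim}, and a platform that chooses the accuracy of its signals \cite{Chiba}. The last of these also obtains a stable mixture of honest and dishonest sellers. The cost of supplying reputation information has been studied in the donation game \cite{Suzuki,Sasaki} and with rational buyers \cite{Gazzale}, and oscillations are familiar in models of reciprocity \cite{Brandt}. To our knowledge, the effect of an association between using and supplying reputations on the dynamics of the trust game has not been analyzed.

We remove the independence assumption from the model of Ref.~\cite{MN}. We let buyers imitate both traits together and suppose that discriminators are the most diligent scorers. We determine when the cooperative equilibrium loses stability, prove that periodic and heteroclinic oscillations occur, and show that, apart from one borderline case, nothing more complicated can happen to interior trajectories. In particular, adding honest scorers or making honest trade more profitable can destabilize the market. We then restrict access to reputations and give an explicit range of small scoring costs and error rates in which almost every trajectory loses cooperation, although the cooperative equilibrium still exists.

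\section*{Model}

\subsection*{Trust game}

The game and the individual behaviors are those of Ref.~\cite{MN}. Buyers and sellers from two infinite populations are paired at random. If the buyer declines to buy, both receive 0. If the buyer buys from a cooperating (C) seller, both receive $r$, where $0<r<1$. If the buyer buys from a defecting (D) seller, the buyer receives $-1$ and the seller receives 1. The fraction of C sellers is $x$.

\subsection*{Social norms}

Each seller has a public reputation, good (G) or bad (B), which the buyer overwrites after a purchase. An image scorer assigns G after cooperation and B after defection. An indifferent scorer always assigns G. Either assignment is reversed by mistake with probability $\mu\in(0,1/2)$.

\subsection*{Strategies}

A buyer with strategy $i$ buys from G and B sellers with probabilities $b^i_{\rm G}$ and $b^i_{\rm B}$. For Buy ($i=1$), Disc ($i=2$), AntiDisc ($i=3$), and NoBuy ($i=4$), these pairs are $(1-\epsilon,1-\epsilon)$, $(1-\epsilon,\epsilon)$, $(\epsilon,1-\epsilon)$, and $(\epsilon,\epsilon)$, where $\epsilon\in(0,1/2)$. We write
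\[
\lambda=1-2\epsilon,\qquad \delta=\frac{\epsilon}{1-\epsilon},\qquad W=1-\delta .
\]

Let $y_i$ be the fraction of buyers with strategy $i$, and let $\theta_i$ be the fraction of image scorers among them. The eight combinations of strategy and scoring type compete under the replicator dynamics. Until the last part of the Results, scoring is free. The two scoring types with a given strategy then earn the same payoff, so each $\theta_i$ is conserved, and we treat it as a parameter. The total fraction of image scorers, $\sum_i\theta_iy_i$, changes as the strategies do. This is a form of hitchhiking \cite{Haigh}.

Reference~\cite{MN} treats $\theta_1=\theta_2=\theta_3=\theta_4$. We assume only that
\begin{equation}
\theta_2=\max_i\theta_i>0. \label{eq:A}
\end{equation}
A cheated buyer with strategy $i$ assigns B with probability
\[
a_i=\mu+(1-2\mu)\theta_i .
\]

\section*{Results}

\subsection*{Payoffs}

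A G seller makes a sale with probability $g=\sum_iy_ib^i_{\rm G}$, and a B seller with probability $b=\sum_iy_ib^i_{\rm B}$. After a sale, a D seller with reputation G or B receives B with probability
\[
a_{\rm G}=\frac1g\sum_iy_ib^i_{\rm G}a_i\qquad\text{or}\qquad a_{\rm B}=\frac1b\sum_iy_ib^i_{\rm B}a_i,
\]
respectively. As in Ref.~\cite{MN}, payoffs are evaluated in the stationary distribution of the two-state Markov chain of reputations. The probabilities that C and D sellers have reputation B are
\begin{equation}
\bC=\frac{\mu g}{\mu g+(1-\mu)b},\qquad
\bD=\frac{a_{\rm G}g}{a_{\rm G}g+(1-a_{\rm B})b}. \label{eq:beta}
\end{equation}
Put $\rC=1-\bC$ and $\rD=1-\bD$. These four functions are smooth and bounded away from 0 on the closed simplex. Because $a_{\rm G},a_{\rm B}\ge\mu$, we have $\bD\ge\bC$, with strict inequality if $y_2>0$.

A buyer earns $P_i=b^i_{\rm G}\AG+b^i_{\rm B}\AB$, where
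\[
\AG=rx\rC-(1-x)\rD,\qquad \AB=rx\bC-(1-x)\bD .
\]
These coefficients satisfy
\begin{equation}
\bD\AG-\rD\AB=rx(\bD-\bC). \label{eq:identity}
\end{equation}
Sellers earn $P_{\rm C}=r(g\rC+b\bC)$ and $P_{\rm D}=g\rD+b\bD$. The dynamics are
\begin{equation}
\dot y_i=y_i\Big(P_i-\sum_jy_jP_j\Big),\qquad
\dot x=x(1-x)f,\qquad f=\kappa(P_{\rm C}-P_{\rm D}), \label{eq:rep}
\end{equation}
where $\kappa>0$ is the relative adaptation rate of sellers. All results below hold for every $\kappa$. A trajectory is \emph{interior} if $0<x<1$ and all $y_i>0$.

Substituting Eq.~\eqref{eq:beta} gives $f=\kappa(g\rC+b\bC)(r-R)$, where
\begin{equation}
R=\frac{\mu+(1-\mu)s}{q+(1-q)s},\qquad s=\frac bg,\qquad q=\frac{a_{\rm G}}{a_{\rm G}+1-a_{\rm B}}. \label{eq:R}
\end{equation}

\subsection*{Stability of the cooperative equilibrium}

Let $E_0=(\text{NoBuy},\text{D})$ be the uncooperative equilibrium. Let $F_+$ be the invariant square on which all buyers are Buy or Disc, and $F_-$ the one on which all are Disc or NoBuy. On either square we use the coordinates $y=y_2$ and $x$. Define
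\begin{equation}
r_0=\frac{\mu+(1-\mu)\delta}{a_2+(1-a_2)\delta},\qquad
a_\Gamma=r_0a_2,\qquad
\aH=\frac{a_2}{1+W(a_2-\mu)} . \label{eq:thresholds}
\end{equation}
Direct comparison gives $\mu<a_\Gamma<\aH<a_2$. Thus $a_1$ crosses both thresholds as $\theta_1$ runs from 0 to $\theta_2$.

We also need the polynomial
\begin{equation}
Q(y)=W(a_2-\mu)\,[a_1+(a_2-a_1)y]-(a_2-a_1)\,[1-(1-\mu)Wy]\,[1-(1-a_2)Wy]. \label{eq:Q}
\end{equation}
It is strictly increasing on $[0,1]$ if $a_1<a_2$, and is a positive constant if $a_1=a_2$. Let $y_{\rm H}$ be 0 if $Q(0)\ge0$, be 1 if $Q(1)\le0$, and be the root of $Q$ in $(0,1)$ otherwise. Let $\rH$ be the value of $R$ on $F_+$ at $y=y_{\rm H}$.

\bigskip

\noindent\textbf{Proposition 1:} Assume Eq.~\eqref{eq:A}.
\begin{enumerate}
\item $E_0$ is asymptotically stable. If $r<r_0$, it attracts every interior trajectory.
\item If $r>r_0$, the open square $F_-$ contains exactly one rest point $\Es$, which is a saddle in $F_-$. The open square $F_+$ contains exactly one rest point $\Ec$. It is a Nash equilibrium, and we call it the cooperative equilibrium.
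\item Let $r>r_0$. If $r<\rH$, then $\Ec$ is asymptotically stable. If $r>\rH$, it has two eigenvalues with positive real part. Moreover, $\rH<1$ if and only if $a_1<\aH$.
\end{enumerate}

\bigskip

The number $r_0$ is the existence threshold of Ref.~\cite{MN}, evaluated with the scoring behavior of the discriminators alone. The scoring behavior of Buy therefore affects the stability of $\Ec$ but not its existence. As $\mu,\epsilon\to0$, the condition $a_1<\aH$ becomes $\theta_1<\theta_2/(1+\theta_2)$. In the same limit, $\theta_1=0$ and $\theta_2=1$ give $y_{\rm H}=1/2$ and $\rH=3/4$.

\subsection*{Proof of Proposition 1}

At $E_0$, every absent strategy earns strictly less than the resident, so all eigenvalues are negative.

Throughout the simplex, $s\ge\delta$ and $\mu\le q\le a_2$. If $s\ge1$, then $R\ge1$. If $s<1$, then $R$ decreases with $q$, and $\partial R/\partial s$ has the sign of $q-\mu$. Hence $R\ge r_0$ everywhere. If $r<r_0$, then $f$ is uniformly negative and $x\to0$. Eventually $\AG$ and $\AB$ are uniformly negative, so $y_4\to1$.

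On either square, $ds/dy<0$, and $a_{\rm G}$, $a_{\rm B}$, and $q$ are nondecreasing in $y$ by Eq.~\eqref{eq:A}. Therefore $dR/dy<0$ for $y>0$, and $R$ falls from 1 to $r_0$. For $r>r_0$, the function $f$ has one zero on each square, at which $df/dy>0$.

On $F_-$ we have $\dot y=\lambda y(1-y)\AG$, and $\AG$ increases linearly with $x$ from a negative to a positive value. This gives a unique rest point in the open square, and its Jacobian has negative determinant.

On $F_+$, Eq.~\eqref{eq:beta} reads
\begin{equation}
\bC=\frac{\mu}{1-(1-\mu)Wy},\qquad \bD=\frac{a_1+(a_2-a_1)y}{1-(1-a_2)Wy}. \label{eq:betaplus}
\end{equation}
With $\Lambda(y)=\bC/\bD$, the dynamics are
\begin{equation}
\dot y=\lambda y(1-y)\bD\,[1-x-rx\Lambda(y)],\qquad \dot x=x(1-x)f(y). \label{eq:plane}
\end{equation}
The only rest point in the open square is given by $R(y^*)=r$ and $x^*=1/[1+r\Lambda(y^*)]$. There $\AB=0$, so $\AG>0$ by Eq.~\eqref{eq:identity}. The invasion rates of AntiDisc and NoBuy both equal $-\lambda\AG<0$, and $\Ec$ is a Nash equilibrium.

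The Jacobian of Eq.~\eqref{eq:plane} at $\Ec$ has positive determinant, and its trace has the sign of $-\Lambda'(y^*)$. From Eq.~\eqref{eq:betaplus},
\[
\frac{\Lambda'}{\Lambda}=\frac{W(a_2-\mu)}{[1-(1-\mu)Wy][1-(1-a_2)Wy]}-\frac{a_2-a_1}{a_1+(a_2-a_1)y},
\]
which has the sign of $Q(y)$. The third statement follows because $y^*$ decreases with $r$ and $Q(0)=[1+W(a_2-\mu)](a_1-\aH)$. \hfill$\square$

\subsection*{Limit sets}

For $r>r_0$, the boundary of $F_+$ is a heteroclinic cycle
\[
\Gamma:\quad(\text{Disc},\text{C})\to(\text{Buy},\text{C})\to(\text{Buy},\text{D})\to(\text{Disc},\text{D})\to(\text{Disc},\text{C}).
\]
At the two corners with D sellers, NoBuy earns the highest payoff. An analysis within $F_+$ therefore cannot tell whether the market survives a large oscillation. The next two propositions concern the full system with all four buyer strategies.

\bigskip

\noindent\textbf{Proposition 2:} Assume Eq.~\eqref{eq:A}, $r>r_0$, and $a_1\ne a_\Gamma$. Then $F_+$ contains at most finitely many periodic orbits. The $\omega$-limit set of every interior trajectory is one of these orbits, one of the points $E_0$, $\Es$, $\Ec$, or the cycle $\Gamma$.

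\subsection*{Proof of Proposition 2}

\subsubsection*{Preliminaries}

We use the following standard fact \cite{Conley,HSZ}. Let $X$ be a compact invariant set with disjoint compact invariant subsets $X_1,\dots,X_m$. Suppose that every orbit in $X$ outside their union has its $\alpha$-limit set in some $X_i$ and its $\omega$-limit set in some $X_j$ with $i<j$. Such a list is called a Morse decomposition. Then any $\omega$-limit set contained in $X$ lies in a single $X_i$, even if the trajectory itself is outside $X$. Indeed, an $\omega$-limit set is connected and internally chain recurrent, and the chain recurrent set of $X$ lies in $\bigcup_iX_i$.

Set
\[
u=\log\frac{y_2}{y_4},\qquad v=\log\frac{y_1}{y_2},\qquad z=\log\frac{x}{1-x}.
\]
Because $P_1+P_4=P_2+P_3$, the quantity $K=y_2y_3/(y_1y_4)$ is conserved. Thus $(y_1,y_2,y_3,y_4)$ is proportional to $(e^{u+v},e^u,Ke^v,1)$, and
\begin{equation}
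\dot u=\lambda\AG,\qquad \dot v=\lambda\AB,\qquad \dot z=f. \label{eq:log}
\end{equation}
The right-hand sides are bounded. Also $y_3+y_4\le\max(1,K)e^{-u}$, so large $u$ means that the state is close to $F_+$.

Superscripts $(1)$ and $(2)$ denote values in pure Buy and pure Disc populations. We have $f^{(1)}<0<f^{(2)}$. Fix $Z$ such that, whenever $|z|\ge Z$, both $\dot u$ and $\dot v$ have the sign of $z$ and are bounded away from 0. Sufficiently close to pure Disc, $\dot z\ge f^{(2)}/2$, so $z$ crosses $[-Z,Z]$ in bounded time. Hence there is a constant $C_0$ with the following property.

\begin{quote}
($*$) On a time interval spent sufficiently close to pure Disc, $u$ first decreases (while $z<-Z$), then varies by less than $C_0$ (while $|z|\le Z$), and then increases. Any of the three stages may be absent.
\end{quote}

\subsubsection*{Large oscillations}

In logarithmic coordinates, motion near a heteroclinic cycle is approximately piecewise linear \cite{HS,Alishah}. We need a form of this idea that also controls $u$. Consider the system
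\begin{equation}
\frac{d}{d\tau}(\hat u,\hat v,\hat z)=
\begin{cases}
\big(\lambda r\rC^{(j)},\ \lambda r\bC^{(j)},\ f^{(j)}\big),&\hat z>0,\\[2pt]
\big(-\lambda\rD^{(j)},\ -\lambda\bD^{(j)},\ f^{(j)}\big),&\hat z<0,
\end{cases} \label{eq:PL}
\end{equation}
where $j=1$ for $\hat v>0$ and $j=2$ for $\hat v<0$. Let $\Pi$ be its polygonal solution with $\Pi(0)=(0,-1,0)$. It visits the four quadrants of the $(\hat v,\hat z)$ plane in the order of the corners of $\Gamma$, for the durations
\[
T_1=\frac1{\lambda r\bC^{(2)}},\qquad T_2=\frac{f^{(2)}}{|f^{(1)}|}T_1,\qquad T_3=r\Lambda(0)T_2,\qquad T_4=r\Lambda(0)T_1 .
\]
At time $T=T_1+\dots+T_4$ it reaches $(\chi,-\sigma,0)$, where
\begin{align}
\sigma&=\frac{\Lambda(0)}{\Lambda(1)}=\frac{a_\Gamma}{a_1},\label{eq:sigma}\\
\chi&=\lambda rT_1\big[\rC^{(2)}-\Lambda(0)\rD^{(2)}\big]+\lambda rT_2\big[\rC^{(1)}-\Lambda(0)\rD^{(1)}\big]>0 .\label{eq:chi}
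\end{align}
The inequality holds because $\Lambda(0)=\mu/a_1\le1$, $\rC^{(1)}\ge\rD^{(1)}$, and $\rC^{(2)}>\rD^{(2)}$.

The coordinate $\hat u$ rises in the first two phases and falls to $\chi$ in the last two. Thus $\hat u>0$ on $(0,T']$ for some $T'$ slightly larger than $T$. The preceding lap is a copy scaled by $1/\sigma$. It starts at $\tau=-T/\sigma$ with $\hat u=-\chi/\sigma<0$.

\medskip

\noindent\textbf{Lemma:} Let $K$ remain bounded.

(a) Take solutions $(u_n,v_n,z_n)$ of Eq.~\eqref{eq:log} on intervals $I_n\ni0$. Suppose that $\inf_{I_n}u_n\to\infty$, $V_n:=-v_n(0)\to\infty$, and $z_n(0)/V_n\to0$. Then
\[
V_n^{-1}\big(u_n(V_n\tau)-u_n(0),\ v_n(V_n\tau),\ z_n(V_n\tau)\big)-\Pi(\tau)\to0
\]
uniformly over $\tau\in[-T/\sigma,T']$ with $V_n\tau\in I_n$.

(b) Let $\Sigma=\{z=0,\ v<0\}$. As $\min(u_0,V)\to\infty$, the solution starting from $(u_0,-V,0)$ first returns to $\Sigma$ after time $[T+o(1)]V$, with
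\[
u=u_0+[\chi+o(1)]V,\qquad v=-[\sigma+o(1)]V .
\]
The assertions about $v$, $z$, and time also hold for solutions in $F_+$.

\medskip

\noindent\emph{Proof.} (a) The rescaled curves are uniformly Lipschitz, so it suffices to identify any subsequential limit $(\hat u,\hat v,\hat z)$. Where $\hat v\ne0$, the buyers tend to pure Buy or pure Disc, so $d\hat z/d\tau=f^{(j)}\ne0$. Where $\hat z\ne0$, the fraction $x$ tends to 0 or 1, and $\hat v$ moves in the direction of the sign of $\hat z$ with speed bounded below. Where both are nonzero, Eq.~\eqref{eq:PL} holds. Hence the limit crosses each half-axis immediately and in the same direction as $\Pi$. Since $\Pi$ avoids $\hat v=\hat z=0$ on $[-T/\sigma,T']$, the limit equals $\Pi$.

(b) Take any sequence with $\min(u_0,V)\to\infty$. Apply (a) from time 0 until the first time $t_*\le\infty$ at which $u=u_0-C_0$. By ($*$), this cannot happen before $v$ reaches $-V/2$, so $t_*/V$ is bounded away from 0. A limit point of $t_*/V$ in $(0,T']$ would be a zero of $\hat u$, which is impossible. Thus (a) applies on all of $[0,T']$. Near $\tau=0$ and $\tau=T$ we have $\dot z>0$, and in between $\Pi$ avoids the closure of $\Sigma$. This identifies the first return. In $F_+$ the same argument applies without the need to control $u$. \hfill$\square$

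\subsubsection*{Reduction to $F_+$}

Fix an interior trajectory that does not converge to $E_0$, and let $\Omega$ be its $\omega$-limit set. Then $\Omega$ misses the open basin of $E_0$. This basin contains all states with $x=0$ and $y_4>0$, and all states with $y_4=1$ and $x<1$. Every state with $x=1$ and $y_4>0$ tends in backward time to $(\text{NoBuy},\text{C})$, which is a source and so cannot belong to $\Omega$. Therefore
\begin{equation}
\text{no point of $\Omega$ has both $y_4>0$ and $x\in\{0,1\}$, and none has $y_4=1$.} \label{eq:avoid}
\end{equation}
We show in three steps that either $\Omega=\{\Es\}$ or $u\to\infty$.

\emph{Step 1.} Regard $\phi=\rD/\bD$ as a function of $(u,v)$. It satisfies $M^{-1}\le\phi\le M$ for a constant $M$ independent of $K$. Let $J(u,v)$ be the value at $v=0$ of the solution of $du/dv=\phi$ through $(u,v)$. Then $J_u>0$, $J_v=-\phi J_u$, and
\begin{equation}
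u=J+\bar\phi\,v\quad\text{for some }\bar\phi\in[M^{-1},M]. \label{eq:uJ}
\end{equation}
By Eq.~\eqref{eq:identity},
\[
\dot J=\lambda J_u\,rx\,\frac{\bD-\bC}{\bD},
\]
which is positive when $x>0$.

Suppose that $J$ has a finite limit. If $v$ were bounded along a sequence of times tending to infinity, so would be $u$, and $\Omega$ would contain a point with all $y_i>0$. Because $J$ is constant on the orbit of this point, it would have $x=0$, contrary to Eq.~\eqref{eq:avoid}. Hence $v\to\infty$ or $v\to-\infty$, and $u$ does the same by Eq.~\eqref{eq:uJ}. The buyers then tend to pure Buy or pure NoBuy, where $f<0$. It follows that $x\to0$ and that the trajectory converges to $E_0$, a contradiction.

Thus $J\to\infty$. By Eq.~\eqref{eq:uJ}, $v\to-\infty$ along any sequence of times tending to infinity on which $u$ is bounded above.

\emph{Step 2.} Suppose that $u$ is bounded above. By Step 1 and Eq.~\eqref{eq:avoid}, $\Omega$ is a compact invariant subset of the open square $F_-$. A periodic orbit or homoclinic loop there would enclose a rest point other than the saddle $\Es$, and there is none. The Poincar\'e--Bendixson theorem gives $\Omega=\{\Es\}$.

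\emph{Step 3.} Suppose that $\limsup u=\infty$ and $\liminf u<\infty$. For each large integer $n$, there are arbitrarily late intervals $[t_n,t_n']$ such that $u=n$ at both ends, $u\ge n$ in between, and $\max u\ge2n$. For fixed $n$, consider the times at which $u=n$. Along them $v\to-\infty$ by Step 1, and $z$ is bounded by Eq.~\eqref{eq:avoid}. We may therefore choose the interval so late that $v\le-n(1+|z|)$ at both ends.

Apply part (a) of the Lemma with the time origin at $t_n'$ and $V_n=-v(t_n')$. Pass to a subsequence along which $(t_n'-t_n)/V_n\to\ell\in[0,\infty]$.
\begin{itemize}
\item If $\ell\ge T/\sigma$, then $u\ge n$ gives $\hat u(-T/\sigma)\ge0$, contrary to Eq.~\eqref{eq:chi}.
\item If $0<\ell<T/\sigma$, the condition at $t_n$ gives $\hat z(-\ell)=0$ and $\hat v(-\ell)\le0$. But $\Pi$ meets this set only at the ends of a lap.
\item If $\ell=0$, then $v\le-V_n/2$ on the whole interval for large $n$. Property ($*$) gives $\max u\le n+C_0<2n$.
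\end{itemize}
Each case is contradictory. Hence $u\to\infty$ whenever $u$ is unbounded above, and then $\Omega\subset F_+$.

\subsubsection*{Limit sets in $F_+$}

Because $a_1\ne a_\Gamma$, we have $\sigma\ne1$. A periodic orbit in $F_+$ close to $\Gamma$ would cross $\Sigma$ at large $V$. By part (b) of the Lemma it would cross the same transversal again at a different point, which is impossible in the plane. Thus periodic orbits do not accumulate on $\Gamma$.

Every periodic orbit surrounds $\Ec$ and crosses the transversal $\{x=x^*,\ y^*<y<1\}$. The point $\Ec$ has a positive Jacobian determinant and hence no homoclinic orbit. The corners are saddles whose separatrices are the edges. So $\Gamma$ is the only separatrix cycle. By the Poincar\'e--Bendixson theorem, the return map is defined on the whole part of the transversal outside any periodic orbit, and it is analytic there.

An infinite family of periodic orbits would accumulate on a periodic orbit or on $\Ec$. In the latter case $\Ec$ has nonzero imaginary eigenvalues, and the return map is analytic at $\Ec$ too. In either case, analyticity would make the return map the identity all the way out to $\Gamma$, which we have excluded. Hence there are finitely many periodic orbits.

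Together with $\Ec$ and $\Gamma$, they divide $F_+$ into annuli. In each annulus all orbits run from one boundary component to the other, in the same direction. These sets can therefore be ordered into a Morse decomposition, and $\Omega$ lies in one of them. If that set is $\Ec$ or a periodic orbit, $\Omega$ equals it. If $\Omega$ were a proper subset of $\Gamma$, it would miss an open edge. The corners form a Morse decomposition of the remaining arc, so $\Omega$ would be a corner. This is impossible for an interior trajectory, because at each corner an absent strategy has a positive growth rate. \hfill$\square$

\subsection*{Periodic and heteroclinic oscillations}

The two thresholds in Eq.~\eqref{eq:thresholds} separate three regimes.

\bigskip

\noindent\textbf{Proposition 3:} Assume Eq.~\eqref{eq:A} and $r>r_0$.
\begin{enumerate}
\item If $a_1\ge\aH$, every interior trajectory converges to $E_0$, $\Es$, or $\Ec$.
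\item If $a_\Gamma<a_1<\aH$, no interior trajectory has limit set $\Gamma$. If also $r>\rH$, almost every interior trajectory converges to $E_0$ or to a periodic orbit, and some periodic orbit attracts a nonempty open set of interior states.
\item If $a_1<a_\Gamma$, a nonempty open set of interior states has limit set $\Gamma$, whether or not $\Ec$ is stable. On every interior trajectory with limit set $\Gamma$, the ratio of successive lap durations tends to $a_\Gamma/a_1>1$, and the time average $\bar d(t)=t^{-1}\int_0^t(1-x)\,dt'$ of the fraction of D sellers satisfies
\begin{equation}
\liminf_{t\to\infty}\bar d(t)=\frac{r\mu}{a_\Gamma+r\mu},\qquad
\limsup_{t\to\infty}\bar d(t)=\frac{r\mu}{a_1+r\mu}. \label{eq:average}
\end{equation}
\end{enumerate}

\bigskip

The independent case lies in the first regime, in agreement with the simulations in Ref.~\cite{MN}. For the values used there, $\mu=0.02$ and $\epsilon=0.1$, and for $\theta_2=1$, the thresholds $\aH$ and $a_\Gamma$ correspond to $\theta_1\approx0.53$ and $\theta_1\approx0.11$.

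With these error rates, take $r=0.9$ and let a quarter of the buyers of each strategy be image scorers. The cooperative equilibrium is stable. Now turn all discriminators into image scorers and change nothing else. Then $\rH\approx0.81$, the equilibrium is unstable, and an attracting periodic orbit exists.

Nonconvergent time averages are a known feature of attracting heteroclinic cycles \cite{Gaunersdorfer}. Here they can be large. If $\theta_1=0$, the upper limit in Eq.~\eqref{eq:average} is $r/(1+r)$ for every $\mu$.

\subsection*{Proof of Proposition 3}

Consider a trajectory with limit set $\Gamma$, either interior or in $F_+$. It crosses $\Sigma$ infinitely often, at values $v=-V_n$ with $V_n\to\infty$. If it is interior, then $u\to\infty$ by the preceding proof. Part (b) of the Lemma gives $V_{n+1}/V_n\to\sigma$. Hence there is no such trajectory when $\sigma<1$, that is, when $a_1>a_\Gamma$.

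\subsubsection*{First regime}

If $a_1\ge\aH$, then $\Lambda'>0$ on $(0,1]$. The vector field in Eq.~\eqref{eq:plane}, divided by $\bD\,x(1-x)y(1-y)$, has divergence $-\lambda r\Lambda'/(1-x)<0$. Dulac's criterion excludes periodic orbits in $F_+$, and Proposition 2 gives the claim.

\subsubsection*{Second regime}

Let $r>\rH$. Both $\Es$ and $\Ec$ have an eigenvalue with positive real part. By the center-stable manifold theorem, the trajectories converging to them form a null set. Proposition 2 leaves only $E_0$ and the periodic orbits.

Within $F_+$, both $\Ec$ and $\Gamma$ repel. Among the finitely many nested periodic orbits there is therefore one, $O$, that attracts from both sides. In the $(v,z)$ plane, choose a compact neighborhood $N$ of $O$ inside its basin, with a smooth boundary on which the planar vector field points strictly inward. There is an $L$ such that $(\dot v,\dot z)$ in the full system still points inward when $K<2$ and $u\ge L$.

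As long as $(v,z)\in N$, Eq.~\eqref{eq:uJ} and the monotonicity of $J$ give
\[
u(t)\ge u(0)-2M\max_N|v| .
\]
Consider the open set of initial states with $(v,z)$ in the interior of $N$, $K<2$, and $u(0)>L+2M\max_N|v|$. From these states, $(v,z)$ stays in $N$ forever. The only limit set in Proposition 2 compatible with this is $O$.

\subsubsection*{Third regime}

Let $\sigma>1$ and $K<2$. By part (b) of the Lemma, there is an $L$ such that a solution starting on $\Sigma$ with $u>L$ and $V>L$ returns with a larger $u$ and with $V$ multiplied by at least $(1+\sigma)/2$. Iterating gives $V_n\to\infty$, and $u\to\infty$ along the returns because $\chi>0$. The limit set thus contains the state with pure Disc and $x=1/2$. By Proposition 2 it is $\Gamma$. The flow is transverse to this part of $\Sigma$, so the trajectories through it fill an open set.

Now take any interior trajectory with limit set $\Gamma$. By the Lemma, its $n$th lap consists of a period of length $(T_1+T_2)V_n$ with $x$ close to 1, followed by a period $r\Lambda(0)$ times as long with $x$ close to 0, up to errors $o(V_n)$. The ratio of lap durations therefore tends to $\sigma$, and
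\[
\frac{\sum_{m<n}V_m}{\sum_{m\le n}V_m}\to\frac1\sigma .
\]
Up to $o(1)$, the extremes of $\bar d$ occur at the ends of the two periods. At the end of the second, $\bar d$ tends to $r\Lambda(0)/[1+r\Lambda(0)]$. At the end of the first, it tends to the same expression with $\Lambda(0)/\sigma$ in place of $\Lambda(0)$. Substituting $\Lambda(0)=\mu/a_1$ and Eq.~\eqref{eq:sigma} yields Eq.~\eqref{eq:average}. \hfill$\square$

\subsection*{Costly scoring with restricted access}

Suppose now that an image scorer pays a cost $k\in(0,r)$ for each purchase scored. With free access to reputations, every image scorer is strictly dominated by the indifferent scorer with the same strategy. We therefore impose the rule mentioned in the Introduction: only image scorers can see reputations.

Six types of buyers remain. We let $y_1$ and $y_4$ be the fractions of indifferent Buy and indifferent NoBuy, and $y_2$ and $y_3$ those of image-scoring Disc and AntiDisc. The other two types are image-scoring Buy and NoBuy. Interior states are those at which all six types and both seller strategies are present. The sets $F_\pm$ and $E_0$ are defined in terms of $y_1,\dots,y_4$ as before. The numbers $r_0$ and $\rH$ are evaluated at $a_1=\mu$ and $a_2=1-\mu$. In particular, $\rH<1$.

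\bigskip

\noindent\textbf{Proposition 4:} In the model with restricted access, let $r>r_0$. The open square $F_+$ contains at most one rest point $\Ec$.
\begin{enumerate}
\item If $r<\rH$, then $\Ec$ exists and is asymptotically stable for all sufficiently small $k>0$. If $r\ge\rH$, it is unstable for every $k\in(0,r)$ for which it exists.
\item If
\begin{equation}
\frac{\mu}{(1-2\mu)\epsilon^2}\le k\le\frac{\epsilon r(1-r)}{2}, \label{eq:k}
\end{equation}
then $\Ec$ exists and is a Nash equilibrium, but almost every interior trajectory converges to $E_0$.
\end{enumerate}

\bigskip

For $\mu=0.02$ and $\epsilon=0.1$, we have $r_0\approx0.13$ and $\rH\approx0.73$. The two parts together show that more accurate scoring can destroy the market. Fix $\mu$, $\epsilon$, and $r\in(r_0,\rH)$. Choose $k$ so small that $\Ec$ is stable and the upper bound in Eq.~\eqref{eq:k} holds. Lowering $\mu$ preserves $r>r_0$ and eventually satisfies the lower bound. Cooperation is then lost from almost every initial condition.

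\subsection*{Proof of Proposition 4}

Let $\tilde A_{\rm G}=(r-k)x\rC-(1+k)(1-x)\rD$, and define $\tilde A_{\rm B}$ in the same way with $\beta$ in place of $\rho$. Then
\begin{equation}
\begin{aligned}
P_2-P_1&=-\lambda\tilde A_{\rm B}-(1-\epsilon)k,&\qquad P_2-P_4&=\lambda\tilde A_{\rm G}-\epsilon k,\\
P_3-P_4&=\lambda\tilde A_{\rm B}-\epsilon k,& P_1-P_4&=\lambda\,[r-(1+r)(1-x)].
\end{aligned} \label{eq:diff}
\end{equation}
Image-scoring Buy and NoBuy earn $(1-\epsilon)k$ and $\epsilon k$ less than their indifferent counterparts.

\subsubsection*{Local stability}

On $F_+$, the equation for $x$ is unchanged, and $\dot y=y(1-y)\bD\Psi$, where
\[
\Psi=\lambda(1+k)(1-x)-\lambda(r-k)x\Lambda-\frac{(1-\epsilon)k}{\bD},\qquad
\Psi_y=-\lambda(r-k)x\Lambda'+\frac{(1-\epsilon)k\bD'}{\bD^2}.
\]
A rest point in the open square has $y=y^*$, and it is unique because $\Psi_x<0$. Its Jacobian has positive determinant, and the trace has the sign of $\Psi_y$.

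If $r\ge\rH$, then $\Lambda'(y^*)\le0$. Since $\bD'>0$, the trace is positive. If $r<\rH$, the proof of Proposition 1 shows that $\Ec$ is a hyperbolic sink for the first four types at $k=0$. It remains one for small $k>0$, and the two dominated types then have negative invasion rates. This proves the first statement.

\subsubsection*{Approach to the boundary}

Assume Eq.~\eqref{eq:k}. From Eq.~\eqref{eq:beta},
\begin{equation}
\bC\le\mu/\epsilon<\epsilon k . \label{eq:small}
\end{equation}
Hence $P_3-P_4$ is uniformly negative, and AntiDisc dies out together with the two dominated types.

Equations~\eqref{eq:diff} and \eqref{eq:small} give $P_2-P_1\ge\lambda(1-x)\bD-k$. Moreover,
\[
P_{\rm D}-P_{\rm C}=(1-r)(g\rC+b\bC)-(g-b)(\bD-\bC)\ge(1-r)\epsilon-\lambda\bD .
\]
With $c=\epsilon(1-r)/[\lambda(1+r)]$, these inequalities add up to
\begin{equation}
(P_2-P_1)+(1-x)(P_{\rm D}-P_{\rm C})+c\,(P_1-P_4)\ge\frac{\epsilon r(1-r)}{1+r}-k>0 \label{eq:H}
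\end{equation}
at every state. Along an interior trajectory, the left-hand side is the time derivative of
\[
H=\log\frac{y_2}{y_1}-\frac1\kappa\log x+c\log\frac{y_1}{y_4}.
\]
Thus $H\to\infty$, which forces $xy_1y_4\to0$. As before, $E_0$ is a sink that attracts all states with $x=0$ and $y_4>0$. Any interior trajectory that does not converge to $E_0$ therefore has its limit set in $F_+\cup F_-$.

\subsubsection*{The two squares}

On $F_+$, Eq.~\eqref{eq:betaplus} gives
\[
\Lambda'\le\frac{\bC'}{\bD},\qquad \frac{\bD'}{\bD}\ge\frac{1-2\mu}{1-\mu},\qquad
0<\lambda\bC'\le\frac{\lambda\mu W}{(1-\mu)\delta^2}<\frac{(1-\epsilon)\mu}{(1-\mu)\epsilon^2}.
\]
The lower bound in Eq.~\eqref{eq:k} now yields $\Psi_y>0$ everywhere. The Dulac function used above excludes periodic orbits.

We have $\Psi<0$ on the edge $x=1$. We also have $\Psi<0$ at $(y,x)=(0,0)$, because there $\bD=\mu<k/4$. At $y^*$, the equality $P_{\rm C}=P_{\rm D}$ reads $\lambda y^*(\bD-r\bC)=(1-\epsilon)(1-r)$. Hence $\lambda\bD(y^*)>(1-\epsilon)k$, and $\Psi>0$ at $(y^*,0)$.

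It follows that $\Ec$ exists and is a source in $F_+$. At $\Ec$ the first two terms in Eq.~\eqref{eq:H} vanish, so $P_1>P_4$. The other absent types are dominated, so $\Ec$ is a Nash equilibrium. The edge $x=0$ contains one further rest point $S$, with $0<y<y^*$. It is a saddle that is unstable along this edge. The corner $(\text{Buy},\text{D})$ is a sink in $F_+$, and the other corners are saddles whose separatrices lie in the edges. There is no separatrix cycle. Every nonconstant orbit in the open square therefore runs from $\Ec$ to $S$ or to $(\text{Buy},\text{D})$.

On $F_-$, the difference $P_2-P_4$ increases with $x$ and is negative at $x=0$. Since $r>r_0\ge\delta$, we have $\epsilon(1-r)<\epsilon W<\lambda$, so $k<\lambda r/2$. Also $k<r/4$. By Eq.~\eqref{eq:small}, at $x=1$,
\[
P_2-P_4>\lambda(r-k)-2\epsilon k>\tfrac34\lambda r-k>0 .
\]
Thus $F_-$ has the sources $(\text{NoBuy},\text{C})$ and $(\text{Disc},\text{D})$, the sinks $E_0$ and $(\text{Disc},\text{C})$, and one saddle $\Es$. As in Step 2 above, it has no periodic orbit or homoclinic loop.

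Consequently, the list
\[
(\text{NoBuy},\text{C}),\ \Ec,\ S,\ (\text{Disc},\text{D}),\ \Es,\ (\text{Disc},\text{C}),\ (\text{Buy},\text{C}),\ (\text{Buy},\text{D}),\ E_0
\]
is a Morse decomposition of $F_+\cup F_-$, and every interior trajectory converges to one of these points. Each of them except $E_0$ has an eigenvalue with positive real part. For $(\text{Buy},\text{D})$, this is the invasion rate of NoBuy. The trajectories converging to them form a null set. \hfill$\square$

\section*{Discussion}

We have shown that the stability of reputation-based trust in this model depends on which buyers supply the ratings. The reason can be read from the ratio $\Lambda=\bC/\bD$, which measures how misleading a B reputation is. When discriminators become more common, honest sellers who received B by mistake wait longer for a sale that would clear their record. This raises $\Lambda$ and makes discrimination less attractive. It is the only effect present in Ref.~\cite{MN}, and it damps oscillations. When discriminators also score more diligently than unconditional buyers, their spread improves the ratings, lowers $\Lambda$, and encourages further discrimination. These two effects are the two terms of Eq.~\eqref{eq:Q}. A larger $r$ means that fewer discriminators are needed to deter fraud, and the second effect is relatively strongest when they are few. The resulting loss of stability resembles the paradox of enrichment in predator--prey systems \cite{Rosenzweig}.

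When scoring is free, even very large oscillations need not end the market. NoBuy is the best strategy during each wave of fraud. Equation~\eqref{eq:chi} shows, however, that it loses more ground to Disc during the preceding honest period than it regains. A scoring cost in the range of Eq.~\eqref{eq:k} changes this. A rare discriminator among indifferent buyers then gains too little from the ratings to cover the cost, so the recovery from $(\text{Buy},\text{D})$ to $(\text{Disc},\text{D})$ never starts.

Reference~\cite{MN} offers two interpretations of its constant fraction of image scorers. Scoring may be neutral with respect to payoff, or scoring types may be permanent. They give the same equations under independence, but not in general, and we have followed the first. Under the second, a fixed fraction $\theta>0$ of the buyers are image scorers, and strategies evolve within each scoring class. Suppose that only Buy and Disc are present. Let $y^{\rm IM}$ be the fraction of Disc among image scorers and $y$ its overall fraction. Then
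\[
\Lambda=\frac{\mu}{\mu+(1-2\mu)\theta}\left[1+\frac{(1-2\mu)W\theta y^{\rm IM}}{1-(1-\mu)Wy}\right].
\]
The log odds of Disc change at the same rate in both classes, so $y^{\rm IM}$ is an increasing function of $y$ on each invariant surface. Hence $\Lambda$ increases with $y$, and Dulac's criterion excludes periodic orbits there. The periodic orbits found here thus rely on scoring habits spreading together with buying habits.

Our analysis has limitations. We have not counted the periodic orbits, classified the limit sets at $a_1=a_\Gamma$, or treated populations that violate Eq.~\eqref{eq:A}. The bounds in Eq.~\eqref{eq:k} are sufficient for collapse, and we do not claim that they are sharp. Mutation or finite population size would alter the motion close to $\Gamma$. Occasional separate imitation of the two traits would presumably weaken their association when scoring is free. Under restricted access, in contrast, the association is enforced by the marketplace itself. Proposition 4 shows that the existence of a cooperative Nash equilibrium is not enough to establish that such a rule will work.

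\end{document}
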